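# Sharp lower bounds for a predictor-corrector smoothing Newton method at degenerate solutions of uniform P generalized complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Su and Lu proved global convergence of a predictor-corrector Newton method built on the smoothing function $a+b-(|a|^p+|b|^p+u)^{1/p}$, $p>1$. Their theorem covers solvable generalized complementarity problems whose data are Lipschitz, continuously differentiable and jointly uniform P. We determine what rate can be added to it. If the solution is degenerate, then every run on every such problem eventually has error at least $ck^{-1/(p-1)}$. This is the exact order when the Jacobians are Hölder continuous with exponent $1-1/p$. For each smaller exponent there is a slower one-dimensional example, and with merely continuous Jacobians convergence can be arbitrarily slow. At a degenerate solution, no choice of step lengths and decreasing smoothing parameters that keeps the Newton iterates in the same neighbourhood beats the order $k^{-2/(p-1)}$. That order is attainable when the Jacobians are Lipschitz.

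*Keywords:* generalized complementarity problem, smoothing Newton method, degenerate solution, lower bound, convergence rate

## 1 Introduction

Given $f,g:R^n\to R^n$, the generalized nonlinear complementarity problem (GNCP) asks for $x\in R^n$ with

$$f(x)\ge0,\qquad g(x)\ge0,\qquad f(x)^{\mathrm T}g(x)=0.\tag{1}$$

The choice $g(x)=x$ gives the classical problem (NCP). A solution $x^*$ is *degenerate* if $f_i(x^*)=g_i(x^*)=0$ for some $i$, and *strictly complementary* otherwise.

Smoothing Newton methods are usually fast at regular solutions. Burke and Xu [2] established global linear convergence for linear complementarity problems, and Qi, Sun and Zhou [3] obtained superlinear convergence without strict complementarity. Dai, Diao, Liu and Zhang [4] recently proved a polynomial iteration bound for symmetric cone programming. The predictor-corrector scheme of Huang, Han and Chen [5] is globally linear and locally superlinear under suitable assumptions. Su and Lu [1] carried that scheme over to (1), using

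$$\phi(u,a,b)=a+b-\left(|a|^p+|b|^p+u\right)^{1/p},\qquad p>1.\tag{2}$$

For $p=2$ this is Kanzow's smoothed Fischer-Burmeister function [6], up to a scaling of $u$. They proved global convergence and gave no rate.

Under the assumptions of [1], we prove the following.

* **Degenerate solutions.** For every problem, starting point and choice of parameters, the predictor is accepted only finitely often, and $\|x^k-x^*\|\ge ck^{-1/(p-1)}$ for large $k$. A matching upper bound holds if $f',g'$ are Hölder continuous with exponent $1-1/p$ (Theorem 4.3).
* **Smoothness.** The exponent $1-1/p$ cannot be lowered, and the assumptions of [1] alone imply no rate at all (Theorem 5.2).
* **Other step rules.** At a degenerate solution, Newton steps confined to the neighbourhood used in [1], with decreasing $u$, achieve at best the order $k^{-2/(p-1)}$. This is attainable for Lipschitz Jacobians (Theorem 4.2).
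* **Strictly complementary solutions.** Here the method is always at least linear (Theorem 4.4). So degeneracy is necessary and sufficient for sublinear convergence.

The closest lower bounds known to us concern interior-point methods. Monteiro and Wright [7] and El-Bakry, Tapia and Zhang [8] showed that degeneracy prevents superlinear convergence of Newton-based interior-point iterations. That obstruction leaves linear convergence intact. The one found here forces a sublinear rate on every degenerate instance, even on $f(x)=g(x)=x$. The reason is that the smoothing path bends on the scale $u^{1/p}$, while the iterates must keep a residual of order $u$.

Three ideas are borrowed. Fractional-power behaviour of paths at degenerate solutions is familiar from Stoer and Wechs [9]. Counting Newton steps through the curvature of a path goes back to Sonnevend, Stoer and Zhao [10]. Prescribing the iterates and then interpolating the data is the technique of Cartis, Gould and Toint [11].

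Section 2 collects properties of $\phi$. Section 3 recalls the algorithm and describes its directions near the solution. Section 4 proves the rates, Section 5 constructs the slow examples, and Section 6 concludes.

We write $z=(u,w)$ with $w=(s,t,x)\in R^{3n}$, and always put $\mu=u^{1/p}$ and $\mu_k=u_k^{1/p}$. Norms are Euclidean, and $e^0=(1,0,\dots,0)$. The relation $a_k\asymp b_k$ means that $a_k/b_k$ eventually lies between two positive constants. The letters $c,C$ denote positive constants that do not depend on $k$.

## 2 Preliminaries

Let $\Phi_i(z)=\phi(u,s_i,t_i)$, and define

$$F(z)=\big(s-f(x),\ t-g(x),\ \Phi(z)\big),\qquad H(z)=\big(u,F(z)\big).\tag{3}$$

The following hypotheses of [1] are in force throughout Sections 2–4.

### 2.1 ASSUMPTION

The maps $f,g$ are continuously differentiable and Lipschitz on $R^n$ with constant $L$. Problem (1) has a solution $x^*$. There is $\rho>0$ such that

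$$\max_i\,[f_i(x)-f_i(x')][g_i(x)-g_i(x')]\ge\rho\|x-x'\|^2\quad\text{for all }x,x'.\tag{4}$$

### 2.2 DEFINITION

Put $s^*=f(x^*)$, $t^*=g(x^*)$, $w^*=(s^*,t^*,x^*)$, $z^*=(0,w^*)$, $A=f'(x^*)$ and $B=g'(x^*)$. The set of degenerate indices is $J=\{i:s_i^*=t_i^*=0\}$.

Interchanging $(f_i,s_i)$ with $(g_i,t_i)$ affects neither the assumption nor the algorithm below. We may therefore suppose that $s_i^*=0<t_i^*$ for all $i\notin J$. Differentiating (4) gives

$$(Ad)_i(Bd)_i\le0\ \text{ for all }i\quad\Longrightarrow\quad d=0.\tag{5}$$

### 2.3 LEMMA

(i) For $\lambda>0$ we have $\phi(\lambda^pu,\lambda a,\lambda b)=\lambda\phi(u,a,b)$.

(ii) For $u>0$, the partial derivatives satisfy $0<\phi_a,\phi_b<2$ and $\phi_a+\phi_b\ge2-2^{1/p}$. Moreover,
$$(2-2^{1/p})\,|\min\{a,b\}|\le|\phi(u,a,b)|+\mu .$$

(iii) If $b>0$, then near $(0,0,b)$ formula (2) has a gradient that is Hölder continuous with exponent $\min\{1,p-1\}$. At that point $\phi=0$ and $\phi'=(-b^{1-p}/p,\,1,\,0)$.

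(iv) If $\phi(1,a,b)=0$, then $a,b>0$. Put $P^*=(1,a,b)$ and $V^*=-(1,a/p,b/p)$. There are $c_0,c_1>0$ such that, for all $(P,V)$ near $(P^*,V^*)$,
$$2c_0\le\frac{d^2}{d\lambda^2}\phi(P+\lambda V)\le2c_1\qquad(0\le\lambda\le1).$$

**Proof.** Part (i) is immediate. With $N=|a|^p+|b|^p+u$ we have $\phi_a=1-\operatorname{sign}(a)|a|^{p-1}N^{1/p-1}$, similarly for $\phi_b$, and $\phi_u=-N^{1/p-1}/p$. These formulas give (iii) and, by Hölder's inequality, the derivative bounds in (ii).

Let $m=\min\{a,b\}$. Then $|\phi(u,a-m,b-m)|\le\mu$. By the derivative bounds, $\phi(u,a-m,b-m)$ differs from $\phi(u,a,b)$ by at least $(2-2^{1/p})|m|$. This proves (ii).

In (iv) we have $a+b>\max\{|a|,|b|\}$, so $a,b>0$. Put $Q=a^p+b^p$, $\ell=1-\lambda/p>0$ and $N=Q\ell^p+1-\lambda>0$. Then $\phi(P^*+\lambda V^*)=(a+b)\ell-N^{1/p}$, whose second derivative is
$$\frac{p-1}{p^2}\,N^{1/p-2}\left[1+Q\ell^{p-2}(2\ell-1+\lambda)\right].$$
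This is positive on $[0,1]$ because $\ell\ge1-\lambda$. Formula (2) is smooth near the compact segment $\{P^*+\lambda V^*:0\le\lambda\le1\}$, so the claim follows by continuity. ∎

We also use an elementary identity. If $\gamma>0$, $u_{k+1}=(1-\lambda_k)u_k$ and $0\le\lambda_k\to0$, then

$$\mu_{k+1}^{-\gamma}-\mu_k^{-\gamma}=(\gamma/p+o(1))\,\lambda_k\mu_k^{-\gamma}.\tag{6}$$

By summation, $\lambda_k\le C\mu_k^\gamma$ implies $\mu_k\ge ck^{-1/\gamma}$, and $\lambda_k\ge c\mu_k^\gamma$ implies $\mu_k\le Ck^{-1/\gamma}$.

## 3 Algorithm

**Algorithm 3.1** (Su and Lu [1])

**Step 0.** Take $\delta,\sigma,r\in(0,1)$, $p>1$, $\beta>1$, and $z^0$ with $u_0>0$ and $\|H(z^0)\|\le\beta u_0$. Put $\kappa=\sigma(1-1/\beta)$ and $k=0$.

**Step 1 (predictor).** Put $h_k=\|H(z^k)\|$. If $h_k\le1$, solve
$$H'(z^k)\Delta=-H(z^k)+\beta^{-1}h_k^{1+r}e^0,$$
and accept $\hat z^k=z^k+\Delta$ provided that $\|H(z^k+\Delta)\|\le h_k^{1+r}$. In all other cases put $\hat z^k=z^k$.

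**Step 2 (corrector).** Solve
$$H'(\hat z^k)\Delta=-H(\hat z^k)+\beta^{-1}\|H(\hat z^k)\|e^0.$$
Let $\theta_k$ be the largest $\theta\in\{1,\delta,\delta^2,\dots\}$ with
$$\|H(\hat z^k+\theta\Delta)\|\le(1-\kappa\theta)\|H(\hat z^k)\|.\tag{7}$$
Put $z^{k+1}=\hat z^k+\theta_k\Delta$, increase $k$, and return to Step 1.

We omit the stopping test $H=0$, which is never met because $u$ stays positive. The next statement collects Theorem 3.2, Lemma 3.3 with its proof, Lemma 4.3 and Theorem 4.5 of [1].

### 3.2 THEOREM (Su and Lu)

Under Assumption 2.1, Algorithm 3.1 is well defined. All points $z^k$ and $\hat z^k$ satisfy $\|H(z)\|\le\beta u$. Moreover $0<u_{k+1}\le\hat u_k\le u_k$ and $u_k\to0$. The iterates are bounded, and every accumulation point of $\{x^k\}$ solves (1).

For $1/p<\nu\le1$ and $M>0$, define the neighbourhood
$$T(\nu,M)=\{z:\ u>0,\ \|F(z)\|\le Mu^\nu\}.$$
The algorithm works in $T(1,\sqrt{\beta^2-1})$. On each such set, $F(z)=o(\mu)$ as $u\to0$.

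### 3.3 LEMMA

The solution $x^*$ is unique, and exactly one $\xi\in R^n$ satisfies
$$(A\xi)_i=0\quad(i\notin J),\qquad\phi\big(1,(A\xi)_i,(B\xi)_i\big)=0\quad(i\in J).\tag{8}$$
If $J\ne\emptyset$, then $\xi\ne0$. With $\omega=(A\xi,B\xi,\xi)$, the following hold uniformly on $T(\nu,M)$ as $u\to0$.

(i) $w=w^*+\mu(\omega+o(1))$.

(ii) The partial Jacobian $F_w(z)$ has a bounded inverse. Every $\Delta=(-\lambda u,\Delta w)$ satisfies
$$\Delta w=-\frac{\lambda\mu}{p}\,(\omega+o(1))+O\big(\|F'(z)\Delta\|\big).\tag{9}$$

**Proof.** We start with a standard error bound argument (compare [12]). Let $m_i=\min\{f_i(x),g_i(x)\}$. The pairs $(f_i(x)-m_i,\,g_i(x)-m_i)$ and $(s_i^*,t_i^*)$ are nonnegative and complementary. Hence
$$(f_i(x)-m_i-s_i^*)(g_i(x)-m_i-t_i^*)\le0,$$
which gives $(f_i(x)-s_i^*)(g_i(x)-t_i^*)\le2L|m_i|\,\|x-x^*\|$. By (4), $\rho\|x-x^*\|\le2L\max_i|m_i|$. Thus $x^*$ is unique, and Lemma 2.3(ii) yields
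$$\|w-w^*\|\le C(\mu+\|F(z)\|).$$

Take any sequence with $u\to0$ and $F(z)=o(\mu)$. One exists by Theorem 3.2. Along it $(w-w^*)/\mu$ is bounded, and each limit point has the form $(A\xi,B\xi,\xi)$. By Lemma 2.3(i) and (iii), this $\xi$ solves (8).

Let $d$ be the difference of two solutions of (8). Since $\phi(1,\cdot,\cdot)$ is strictly increasing in each argument, $(Ad)_i(Bd)_i\le0$ for all $i$. So $d=0$ by (5), which proves uniqueness and (i). If $J\neq\emptyset$, then $\xi\ne0$ because $\phi(1,0,0)=-1$.

The matrices $F_w(z)$ are bounded. A kernel vector of any limit of them has the form $(Ad,Bd,d)$, with
$$D_i(Ad)_i+E_i(Bd)_i=0,\qquad D_i,E_i\ge0,\qquad D_i+E_i>0.$$
Again $d=0$ by (5), so the inverses are bounded for small $u$.

Next we check that
$$F'(z)(pu,\mu\omega)=o(\mu).\tag{10}$$
For the first two blocks this follows from continuity of $f'$ and $g'$. For $\Phi_i$ with $i\notin J$, it follows from Lemma 2.3(iii), $(A\xi)_i=0$ and $u=o(\mu)$. For $i\in J$, put $a=(A\xi)_i$ and $b=(B\xi)_i$. The component in question, divided by $\mu$, is
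$$\phi'(1,s_i/\mu,t_i/\mu)(p,a,b)\ \longrightarrow\ \phi'(1,a,b)(p,a,b)=\phi(1,a,b)=0,$$
where we differentiated Lemma 2.3(i) at $\lambda=1$.

Finally, apply $F'(z)$ to $\Delta+(\lambda/p)(pu,\mu\omega)=(0,\Delta w+\lambda\mu\omega/p)$. By (10) and the bound on $F_w(z)^{-1}$ we obtain (9). ∎

### 3.4 LEMMA

Fix $\nu$ and $M$. There are $c_0,c_1,\epsilon_0>0$ with the following property. Let $z\in T(\nu,M)$ with $u\le\epsilon_0$. Let $\Delta=(-\lambda u,\Delta w)$ satisfy $0<\lambda\le1$ and $\|F'(z)\Delta\|\le\epsilon_0\lambda\mu$. Then for each $i\in J$,
$$2c_0\lambda^2\mu\le\frac{d^2}{d\theta^2}\Phi_i(z+\theta\Delta)\le2c_1\lambda^2\mu\qquad(0\le\theta\le1).$$

**Proof.** By homogeneity, $\Phi_i(z+\theta\Delta)=\mu\,\phi(P+\theta\lambda V)$, where
$$P=\Big(1,\frac{s_i}{\mu},\frac{t_i}{\mu}\Big),\qquad V=\Big(-1,\frac{\Delta s_i}{\lambda\mu},\frac{\Delta t_i}{\lambda\mu}\Big).$$
For small $\epsilon_0$, Lemma 3.3 places $(P,V)$ in the neighbourhood given by Lemma 2.3(iv) for $a=(A\xi)_i$, $b=(B\xi)_i$. ∎

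This estimate needs no second derivatives of $f$ or $g$, because the slack variables keep the data out of $\Phi$.

## 4 Convergence Properties

We first allow any step length in $[0,1]$, any rule for decreasing $u$, and inexact linear solves.

### 4.1 DEFINITION

A *Newton sequence* in $T(\nu,M)$ is a sequence of points of that set such that $u_k$ is nonincreasing, $u_k\to0$, and
$$\|F(z^k)+F'(z^k)(z^{k+1}-z^k)\|\le Mu_k^\nu .$$

### 4.2 THEOREM

Let Assumption 2.1 hold and let $x^*$ be degenerate. Let $1/p<\nu\le1$ and $M>0$.

(i) Every Newton sequence in $T(\nu,M)$ has $u_{k+1}/u_k\to1$ and, for large $k$,
$$\|x^k-x^*\|\ge ck^{-2/(p\nu-1)}.$$

(ii) If $f',g'$ are Lipschitz near $x^*$, then some Newton sequence in $T(\nu,M)$ has $\|x^k-x^*\|\asymp k^{-2/(p\nu-1)}$.

**Proof.** Put $\gamma=(p\nu-1)/2$, so that $u^\nu=\mu^{1+2\gamma}$. By Lemma 3.3, $\|x^k-x^*\|\asymp\mu_k$.

(i) Let $\Delta=z^{k+1}-z^k$ and $\lambda_k=1-u_{k+1}/u_k$. Then $\|F'(z^k)\Delta\|\le2M\mu_k^{1+2\gamma}$. If $k$ is large and $\lambda_k\ge\mu_k^\gamma$, Lemma 3.4 applies. For $i\in J$ it gives
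$$M\mu_k^{1+2\gamma}\ge\Phi_i(z^{k+1})\ge-M\mu_k^{1+2\gamma}+c_0\lambda_k^2\mu_k .$$
Hence $\lambda_k\le C\mu_k^\gamma$ in all cases, and (6) gives the bound.

(ii) The set $T(\nu,M)$ contains points with arbitrarily small $u$. Indeed, one may run Algorithm 3.1 with $\beta=\sqrt{1+M^2}$, since Step 0 is satisfied for any fixed $w^0$ once $u_0$ is large.

Choose $c>0$ with $\sqrt n\,c_1c^2\le M/2$. At $z\in T(\nu,M)$ with $u$ small, put $\lambda=c\mu^\gamma$ and take the step $\Delta=(-\lambda u,\Delta w)$ defined by $F'(z)\Delta=-F(z)$. By (9), $\Delta=O(\lambda\mu)$.

By Lemma 3.4, $|\Phi_i(z+\Delta)|\le c_1c^2u^\nu$ for $i\in J$. By Lemma 2.3(iii) and the Lipschitz hypothesis, the other components of $F(z+\Delta)$ are
$$O\big((\lambda\mu)^2+(\lambda\mu)^p\big)=O(\mu u^\nu+\lambda^pu)=o(u^\nu).$$
Thus $z+\Delta\in T(\nu,M)$ whenever $u$ is small enough. Iterating this step and using (6) completes the proof. ∎

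The sufficient decrease test (7) halves this exponent.

### 4.3 THEOREM

Let Assumption 2.1 hold and let $x^*$ be degenerate. Every run of Algorithm 3.1 has the following properties.

(i) The predictor is accepted only finitely often, and for large $k$,
$$\|x^k-x^*\|\ge ck^{-1/(p-1)},\qquad h_k\ge ck^{-p/(p-1)}.$$

(ii) If $f',g'$ are Hölder continuous near $x^*$ with exponent $1-1/p$, then
$$\|x^k-x^*\|\asymp k^{-1/(p-1)},\qquad h_k\asymp k^{-p/(p-1)}.$$

**Proof.** Since $\|x^k-x^*\|\asymp\mu_k$ and $u_k\le h_k\le\beta u_k$, it suffices to estimate $\mu_k$.

(i) The sequence $z^0,\hat z^0,z^1,\hat z^1,\dots$ is a Newton sequence in $T(1,\beta)$. By Theorem 4.2(i), the ratios of consecutive values of $u$ tend to $1$. An accepted predictor has $\hat u_k/u_k=h_k^{1+r}/(\beta u_k)\le h_k^r$, which tends to $0$. Hence $\hat z^k=z^k$ for large $k$. We consider only such $k$ from now on.

Put
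$$\tau_k=1-\frac{h_k}{\beta u_k}\in[0,1),\qquad\lambda_k=\theta_k\tau_k .$$
The corrector direction has $\Delta u=-\tau_ku_k$. So $u_{k+1}=(1-\lambda_k)u_k$, and $\lambda_k\to0$. By (7),
$$1-\tau_{k+1}\le(1-\tau_k)\,\frac{1-\kappa\theta_k}{1-\tau_k\theta_k}.$$
If $\tau_k<\kappa$, this gives $\tau_{k+1}>\tau_k$. If $\tau_k\ge\kappa$, it gives $1-\tau_{k+1}\le(1-\kappa)/(1-\lambda_k)$, so $\tau_{k+1}\ge\kappa/2$ for large $k$. Consequently there is $\tau>0$ with $\tau_k\ge\tau$ for all large $k$.

The corrector direction satisfies $F'(z^k)\Delta=-F(z^k)=o(\mu_k)$, so Lemma 3.4 applies with $\lambda=\tau_k$. Fix $i\in J$ and put $y_k=\Phi_i(z^k)$. Then
$$y_{k+1}\ge(1-\theta_k)y_k+c_0\lambda_k^2\mu_k .$$
Also $\theta_k|y_k|\le\beta\theta_ku_k\le(\beta/\tau)(u_k-u_{k+1})$. Summing from a large index $m$ gives
$$c_0\sum_{j\ge m}\lambda_j^2\mu_j\le\beta(1+1/\tau)\,u_m.\tag{11}$$

For large $k$, let $m$ be the last index with $u_m\ge2u_k$. Then $m\to\infty$ with $k$, and $u_m\le4u_k$. Since $\prod_{j=m}^{k-1}(1-\lambda_j)\le1/2$, we have $\sum_{j=m}^{k-1}\lambda_j\ge1/2$. The Cauchy-Schwarz inequality and (11) give
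$$\frac14\le k\sum_{j=m}^{k-1}\lambda_j^2\le\frac{k}{\mu_k}\sum_{j\ge m}\lambda_j^2\mu_j\le Ck\,\mu_k^{p-1}.$$
This proves (i).

(ii) Let $\alpha=1-1/p$, and note that $\alpha\le\min\{1,p-1\}$. By (9), the corrector direction is $O(\mu_k)$. We bound the Taylor remainder of $\Phi_i$, $i\in J$, by Lemma 3.4, and the other remainders by Hölder continuity. This gives
$$\|H(z^k+\theta\Delta)\|\le[1-(1-1/\beta)\theta]\,h_k+C\big[\theta^2\mu_k+(\theta\mu_k)^{1+\alpha}\big].$$
If $\theta\le c\mu_k^{p-1}$, the last term is at most $C(c+c^\alpha)\theta u_k$. For small $c$ this is at most $(1-\sigma)(1-1/\beta)\theta h_k$, so (7) holds. Therefore $\lambda_k\ge\tau\delta c\,\mu_k^{p-1}$, and (6) gives $\mu_k\le Ck^{-1/(p-1)}$. ∎

Without degeneracy the method is at least linear, although its predictor may still be useless.

### 4.4 THEOREM

Let Assumption 2.1 hold and let $x^*$ be strictly complementary. Every run of Algorithm 3.1 has the following properties.

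(i) $\limsup h_{k+1}/h_k\le1/\beta$.

(ii) If $r<p-1$ and $f',g'$ are Lipschitz near $x^*$, then $h_{k+1}/h_k^{1+r}\to\beta^{-2}$.

(iii) If $r>p-1$, then the predictor is accepted only finitely often, and $h_{k+1}/h_k\to1/\beta$.

**Proof.** Here $H$ is continuously differentiable near $z^*$, and $H'(z^*)$ is nonsingular by Lemma 3.3(ii). Thus $\|z^k-z^*\|\asymp h_k$, and the corrector direction satisfies
$$H(\hat z^k+\Delta)=\beta^{-1}\|H(\hat z^k)\|\,(e^0+o(1)).\tag{12}$$
Since $1/\beta<1-\kappa$, we get $\theta_k=1$ for large $k$. As $\|H(\hat z^k)\|\le h_k$, part (i) follows.

In case (ii), the predictor direction gives
$$H(z^k+\Delta)=\beta^{-1}h_k^{1+r}e^0+O\big(h_k^{\min\{2,p\}}\big).$$
It is therefore accepted for large $k$, and (12) gives the limit.

In case (iii) we have $p<2$. By (12), $F(z^k)=o(u_k)$. Lemma 2.3(iii) then shows that $s_1^k=(1+o(1))(t_1^*)^{1-p}u_k/p\asymp h_k$. The predictor direction is $\Delta=z^*-z^k+o(h_k)$, so $\Delta s_1=-(1+o(1))s_1^k$.

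Along this step, the first-order Taylor remainder of $|s_1|^p+|t_1|^p+u$ is $(p-1+o(1))(s_1^k)^p$. The linearization of $\Phi_1$ vanishes at $z^k+\Delta$. Expanding the $p$-th root therefore gives
$$\Phi_1(z^k+\Delta)=-(1-1/p+o(1))\,(t_1^*)^{1-p}(s_1^k)^p .$$
Its absolute value has order $h_k^p$, which eventually exceeds $h_k^{1+r}$. So the predictor is rejected, and (12) gives the limit. ∎

## 5 Examples of Slower Convergence

Fix arbitrary parameters $p,\beta,\delta,\sigma,r$, and take $n=1$ and $g(x)=x$. We show that a small perturbation of $f(x)=x$ can force any sequence of sufficiently small step lengths from $\{\delta^j\}$.

Let $\bar F$ be the map (3) for the reference problem $f(x)=g(x)=x$. This problem satisfies Assumption 2.1 with $x^*=0$, $J=\{1\}$ and $\xi=(2^p-2)^{-1/p}$. In this section Lemmas 3.3 and 3.4 are applied to $\bar F$ only.

Since $\beta(1-\kappa)>1$, we may put $\Gamma=\sqrt{\beta^2(1-\kappa)^2-1}>0$. At points with $t=x$ write $v=s-x$ and $y=\phi(u,s,x)$, so that $\bar F(z)=(v,0,y)$. Define
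$$S=\{z:\ 0<u\le\bar u,\ \ t=x,\ \ v>0,\ \ 0\le y\le\Gamma u/2,\ \ v^2+y^2=\Gamma^2u^2\}\subset T(1,\Gamma).$$
We take $\bar u$ so small that $\xi\mu/2\le x\le2\xi\mu$ on $S$.

### 5.1 LEMMA

For small $\bar u$ there are positive constants $c_2,c_3,c_4,C$ with the following property. For each $z\in S$ and $0<\vartheta\le c_2\mu^{p-1}$, there are a vector $\Delta$ and a number $\eta$, with $|\eta|\le C\mu^{p-1}$, such that:

(i) The point $z^+=z+\vartheta\Delta$ lies in $S$, and
$$u^+=(1-\kappa\vartheta)u,\qquad x-x^+\ge c_3\vartheta\mu,\qquad y^+\ge(1-\vartheta)y+c_3\vartheta^2\mu .$$

(ii) For $\vartheta/\delta\le\theta\le1$,
$$\|\bar F(z+\theta\Delta)\|\ge\Gamma(1-\kappa\theta)u+c_4\vartheta^2\mu\,y^+/u .$$

(iii) Let $f$ be any function with value $x$ and derivative $1+\eta$ at the point $x$. Then Algorithm 3.1 rejects the predictor at $z$, its corrector direction is $\Delta$, and (7) is equivalent to
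$$\|F(z+\theta\Delta)\|\le\Gamma(1-\kappa\theta)u.\tag{13}$$

**Proof.** For $q\in[-1,1]$ define $\Delta(q)$ by
$$\Delta u=-\kappa u,\qquad\bar F'(z)\Delta=(qv,0,-y).$$
Then $\Delta t=\Delta x$, and (9) gives $\Delta x=-(\kappa\mu/p)(\xi+o(1))$ uniformly in $q$. Let $Y(\theta)=(v(\theta),y(\theta))$ be the values of $v$ and $y$ at $z+\theta\Delta(q)$. By Lemma 3.4, for $0\le\theta\le1$,
$$v(\theta)=(1+q\theta)v,\qquad y'(0)=-y,\qquad2c_0\kappa^2\mu\le y''(\theta)\le2c_1\kappa^2\mu.\tag{14}$$

(i) Put $c_2=(1-\kappa)\Gamma/(2c_1\kappa^2)$, and take $\bar u$ so small that $\vartheta\le\delta$. By (14),
$$c_0\kappa^2\vartheta^2\mu\le y(\vartheta)-(1-\vartheta)y\le\vartheta(1-\kappa)\Gamma u/2 .$$
In particular $0<y(\vartheta)\le\Gamma(1-\kappa\vartheta)u/2$ for every $q$. For $q=-1$,
$$\|Y(\vartheta)\|\le(1-\vartheta)\Gamma u+\vartheta(1-\kappa)\Gamma u/2<\Gamma(1-\kappa\vartheta)u .$$
For $q=1$, since $v\ge y\ge0$ on $S$,
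$$\|Y(\vartheta)\|^2\ge(1+\vartheta)^2v^2+(1-\vartheta)^2y^2\ge\Gamma^2u^2 .$$
By continuity, some $q$ gives $\|Y(\vartheta)\|=\Gamma(1-\kappa\vartheta)u$. Fix this $q$ and put $\Delta=\Delta(q)$. All claims in (i) follow.

(ii) Let $\zeta=\vartheta/\theta$. By (14), $(1-\zeta)Y(0)+\zeta Y(\theta)=(v^+,\tilde y)$ with
$$\tilde y-y^+\ge c_0\kappa^2\mu\,\vartheta(\theta-\vartheta).$$
Take the inner product with the unit vector $Y(\vartheta)/\|Y(\vartheta)\|$. This gives
$$(1-\zeta)\Gamma u+\zeta\|Y(\theta)\|\ge\Gamma(1-\kappa\vartheta)u+\frac{y^+(\tilde y-y^+)}{\Gamma u}.$$
Hence
$$\|Y(\theta)\|\ge\Gamma(1-\kappa\theta)u+\frac{c_0\kappa^2\mu\,y^+}{\Gamma u}\,\theta(\theta-\vartheta).$$
Since $\theta(\theta-\vartheta)\ge(1-\delta)\vartheta^2$, part (ii) follows.

(iii) Put $\eta=(1+q)v/\Delta x=O(\mu^{p-1})$. For the given $f$ we have $F(z)=\bar F(z)$ and
$$F'(z)d=\bar F'(z)d-(\eta d_x,0,0),$$
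where $d_x$ is the $x$-component of $d$. Thus $H'(z)$ is nonsingular for small $\bar u$, and $F'(z)\Delta=-F(z)$. Also
$$\|H(z)\|=\sqrt{1+\Gamma^2}\,u=\beta(1-\kappa)u .$$
So $\Delta$ solves the corrector system at $z$. The first component of $H(z+\theta\Delta)$ is $(1-\kappa\theta)u$, so (7) reduces to (13).

The predictor direction $d$ has $u$-component $-\lambda u$ with $1/2\le\lambda\le1$, provided that $\bar u$ is small. Moreover $\|\bar F'(z)d\|\le\Gamma u+|\eta||d_x|$. From (9) we get first $d_x=O(\mu)$, and then $\bar F'(z)d=O(u)$. Lemma 3.4 gives
$$\Phi(z+d)\ge c_0\mu/4>\|H(z)\|^{1+r}$$
for small $\bar u$. So the predictor is rejected. ∎

### 5.2 THEOREM

Fix any parameters of Algorithm 3.1, and let $n=1$ and $g(x)=x$. In each of the following cases there are a differentiable function $f$, with $f(0)=0$ and $1/2\le f'\le3/2$, and an admissible starting point with the stated behaviour.

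(i) Given any positive sequence $\varepsilon_k\to0$, the derivative $f'$ is continuous and $x^k/\varepsilon_k\to\infty$.

(ii) Given $0<\alpha<1-1/p$ and any $\gamma$ in the nonempty range
$$p-1<\gamma<p-1+\frac13\Big(\frac{p-1}{\alpha}-p\Big),\tag{15}$$
the derivative $f'$ is Hölder continuous with exponent $\alpha$, and $x^k\asymp k^{-1/\gamma}$.

(iii) The function $f$ is infinitely differentiable except at one point, and $x^k$ converges to a point that does not solve (1).

In all three cases the unique solution is $x^*=0$. In (i) and (ii), Assumption 2.1 holds.

**Proof.** *The common construction.* Take a small $u_0$, and choose $z^0\in S$ with $y_0=\Gamma u_0/2$. This is possible because $x\mapsto\phi(u,x+v,x)$ maps $R$ onto $R$, by Lemma 2.3(ii).

Choose successively powers $\vartheta_k$ of $\delta$ with $\vartheta_k\le c_2\mu_k^{p-1}$. Lemma 5.1 produces points $z^k\in S$, directions $\Delta^k$, numbers $\eta_k$, and margins
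$$m_k=c_4\vartheta_k^2\mu_k\,y_{k+1}/u_k>0 .$$
The $x^k$ decrease strictly to a limit $x^\infty\ge0$. Choose radii $R_k>0$ with
$$R_k\le\tfrac13\min_{j\le k}(x^j-x^{j+1}),\qquad|\eta_k|R_k<\min_{j\le k}m_j.\tag{16}$$
Let $\psi$ be a smooth function supported in $(-1,1)$, with $|\psi|\le1$, $\psi(0)=0$ and $\psi'(0)=1$. Define
$$f(x)=x+\sum_{k\ge0}\eta_kR_k\,\psi\Big(\frac{x-x^k}{R_k}\Big).\tag{17}$$

The intervals $[x^k-R_k,x^k+R_k]$ are disjoint and lie to the right of $x^\infty$. Hence $f(0)=0$, $f(x^k)=x^k$ and $f'(x^k)=1+\eta_k$. Away from $x^\infty$ the function is smooth, and $|f'-1|\le1/2$ if $u_0$ is small. If $u_k\to0$, then $\eta_k\to0$. In that case the series and its derivative converge uniformly, so $f$ is continuously differentiable on $R$.

We claim that Algorithm 3.1, started at $z^0$, generates exactly the points $z^k$. Suppose that it has reached $z^k$. By Lemma 5.1(iii), it rejects the predictor and searches along $\Delta^k$. Every trial point has $x<x^k$, where $|f(x)-x|<m_k$ by (16). Thus $\|F-\bar F\|<m_k$ at these points. By Lemma 5.1(ii), each trial step larger than $\vartheta_k$ violates (13). The step $\vartheta_k$ satisfies (13) with equality, because $f(x^{k+1})=x^{k+1}$. This proves the claim.

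It remains to choose $\vartheta_k$ and $R_k$.

(i) Take a positive nonincreasing sequence $\ell_k\to0$ with $\ell_0<u_0$ and $\ell_k\ge\varepsilon_k^{p/2}$ for large $k$. Let $\vartheta_k$ be the largest power of $\delta$ with
$$\vartheta_k\le c_2\mu_k^{p-1},\qquad(1-\kappa\vartheta_k)u_k>\ell_{k+1}.$$
It exists because $u_k>\ell_k$ by induction. Take any radii satisfying (16).

If $u_k$ had a positive limit, the second restriction would eventually be inactive. Then $\vartheta_k$ would stay away from zero, forcing $u_k\to0$, a contradiction. Hence $u_k\to0$ and $f'$ is continuous. For large $k$ we have $x^k\ge\xi\mu_k/2\ge\xi\sqrt{\varepsilon_k}/2$.

(ii) Let $\vartheta_k$ be the largest power of $\delta$ not exceeding $\mu_k^\gamma$. This is allowed for small $u_0$, since $\gamma>p-1$. Then $u_k\to0$, and (6) gives $x^k\asymp\mu_k\asymp k^{-1/\gamma}$.

For small $u_0$ we have $y_0\ge c_3\delta\mu_0^{1+\gamma}$. By Lemma 5.1(i) and induction, $y_{k+1}\ge c_3\delta\mu_k^{1+\gamma}$ for all $k$. Therefore
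$$x^k-x^{k+1}\ge c\mu_k^{1+\gamma},\qquad m_k\ge c\mu_k^{3\gamma+2-p},$$
with $c$ independent of $u_0$. Both right-hand sides decrease with $k$.

Put $R_k=\mu_k^{(p-1)/\alpha}$. Condition (15) says that
$$\frac{p-1}{\alpha}>3\gamma+3-2p>1+\gamma .$$
Since $|\eta_k|\le C\mu_k^{p-1}$, both inequalities in (16) hold for small $u_0$.

Finally, $|\eta_k|\le CR_k^\alpha$. So the derivatives of the terms in (17) have uniformly bounded Hölder seminorms of exponent $\alpha$. They are supported in disjoint intervals, and hence $f'$ is Hölder continuous with that exponent.

(iii) Require also that $\vartheta_k\le2^{-k}$ and $R_k\le(x^k-x^\infty)^2$. Then $u_k$ has a positive limit, so $f(x^\infty)=x^\infty>0$ and $x^\infty$ does not solve (1). On the $k$-th interval, $x-x^\infty\ge\frac23(x^k-x^\infty)$. Thus $f(x)-x=O((x-x^\infty)^2)$, and $f$ is differentiable at $x^\infty$ with derivative $1$. ∎

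## 6 Conclusions

No convergence rate can be added to the theorem of Su and Lu under its own assumptions, and continuity of the Jacobians cannot be dropped from it. Under those assumptions the method is at least linear exactly when the solution is strictly complementary. At a degenerate solution the error is at least of order $k^{-1/(p-1)}$, and $1-1/p$ is the smallest Hölder exponent of the Jacobians that guarantees this order.

Theorem 4.2 shows that a better line search cannot restore linear convergence there. Among the neighbourhoods $\|F(z)\|\le Mu^\nu$ with $\nu\le1$, a linearly convergent Newton sequence requires $\nu\le1/p$.

The examples of Section 5 depend on the parameters and the starting point, whereas the bounds of Section 4 hold for every run. We have not determined the exact worst-case order for Hölder exponents below $1-1/p$.

## References

[1] Su K, Lu X 2014 Global convergence of a predictor-corrector smoothing Newton method for generalized nonlinear complementarity problem *Computer Modelling and New Technologies*

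[2] Burke J V, Xu S 1998 The global linear convergence of a noninterior path-following algorithm for linear complementarity problems *Math. Oper. Res.* **23** 719-34

[3] Qi L, Sun D, Zhou G 2000 A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities *Math. Program.* **87** 1-35

[4] Dai Y-H, Diao R, Liu X-W, Zhang R-J 2026 Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming arXiv:2604.04376

[5] Huang Z H, Han J, Chen Z 2003 Predictor-corrector smoothing Newton method, based on a new smoothing function, for solving the nonlinear complementarity problem with a $P_0$ function *J. Optim. Theory Appl.* **117** 39-68

[6] Kanzow C 1996 Some noninterior continuation methods for linear complementarity problems *SIAM J. Matrix Anal. Appl.* **17** 851-68

[7] Monteiro R D C, Wright S J 1994 Local convergence of interior-point algorithms for degenerate monotone LCP *Comput. Optim. Appl.* **3** 131-55

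[8] El-Bakry A S, Tapia R A, Zhang Y 1996 On the convergence rate of Newton interior-point methods in the absence of strict complementarity *Comput. Optim. Appl.* **6** 157-67

[9] Stoer J, Wechs M 1998 Infeasible-interior-point paths for sufficient linear complementarity problems and their analyticity *Math. Program.* **83** 407-23

[10] Sonnevend G, Stoer J, Zhao G 1991 On the complexity of following the central path of linear programs by linear extrapolation II *Math. Program.* **52** 527-53

[11] Cartis C, Gould N I M, Toint Ph L 2010 On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems *SIAM J. Optim.* **20** 2833-52

[12] Kanzow C, Fukushima M 1996 Equivalence of the generalized complementarity problem to differentiable unconstrained minimization *J. Optim. Theory Appl.* **90** 581-603
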